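# Incremental Network Optimization Without a Known Horizon: Schedules and Optimal Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible solution of an optimization problem may be changed by at most $k$ in each period, and the number of periods is not known. We ask for one sequence of changes that, for every $t$, matches within $\lceil\beta t\rceil$ periods the best objective value attainable in $t$ periods. For minimum cost flow and maximum flow, with fractional flows allowed and change measured in the $\ell_1$ norm, the smallest $\beta$ that can always be achieved is the root $\gamma=3.5911\ldots$ of $\gamma\ln\gamma=\gamma+1$. An explicit schedule attains it by solving one incremental problem per period. In the Euclidean norm, the smallest $\beta$ is exactly $2$. It is $3+2\sqrt2$ for assignments, and it is $4$ for minimum cuts when the initial source side contains only the source. For arbitrary initial cuts it lies between $5$ and $3+2\sqrt2$. No constant suffices for shortest paths under either arc inclusion or arc exclusion.

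*Subject classifications:* networks/graphs: flow algorithms; analysis of algorithms.

## 1. Introduction

Consider the problem of minimizing $c(x)$ over a set $X$, together with an initial solution $x^0\in X$, a budget $k>0$, and an increment function $f$ that measures the change between two solutions. The incremental problem of Şeref, Ahuja, and Orlin (2009) asks for the best $x$ with $f(x,x^0)\le k$. Here we let the budget be renewed in every period.

**Definition 1.1 (Schedule and Delay).** A *schedule* is a sequence $x^0,x^1,\ldots$ in $X$ with $f(x^{t},x^{t-1})\le k$ for all $t\ge1$. Let $v_t$ be the least value of $c(x^t)$ over all schedules. A schedule has *delay* $\beta$ if, for every $t\ge1$, there is a period $\tau\le\lceil\beta t\rceil$ with $c(x^\tau)\le v_t$. The *optimal delay* of a problem is the infimum of those $\beta$ for which every instance has a schedule with delay $\beta$.

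Şeref et al. were motivated by railroads that accept only modest revisions of a plan from one month to the next. A planner who knows that there will be $t$ revisions can aim directly at $v_t$. The delay measures the price of not knowing $t$.

Neither of the two obvious rules has bounded delay. Send one unit of flow over $H$ parallel paths, where path $j$ has $j$ arcs and total cost $(4H)^{-j}$. Start on path 1, and allow the arc flows to change by a total of $k=1$ per period. The *myopic* rule solves the incremental problem from the current solution. The best saving per unit of change always comes from shifting flow from the first occupied path to the next path. This rule therefore reaches the optimum after $\sum_{j<H}(2j+1)=H^2-1$ periods, although $H+1$ suffice. The *direct* rule moves straight to path $H$, and it needs $H+1$ periods to match $v_3$.

The closest earlier work concerns the myopic rule. It loses nothing for spanning trees, by the exchange results of Gabow and Tarjan (1984), and Shioura (2018) proves a corresponding property for M-convex functions. For convex problems it is the ball-proximal method, studied in general norms by Gruntkowska and Richtárik (2025). Theorem 3.1 of Richtárik and Qian (2026) implies that in $t$ periods it obtains half of the best $t$-period improvement. In the Euclidean norm it reaches an optimum at distance $tk$ within $t^2$ periods, and this order is sharp when the dimension is unrestricted (Richtárik and Li 2026). These papers count subproblems of radius $k$. We restrict only the changes that are implemented, and we are free to solve subproblems of larger radius.

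Other related models differ from ours in their objective or information. Nasrabadi and Orlin (2013) use a single incremental change as a recourse action. Kalinowski et al. (2015) build one arc per period and maximize the cumulative flow. In nested convex body chasing, each set must be entered before the next is revealed, and the best ratio grows with the dimension (Bubeck et al. 2020).

We borrow from the doubling method surveyed by Chrobak and Kenyon-Mathieu (2006). The number $\gamma$ is familiar from randomized doubling in linear search (Beck and Newman 1970, Kao et al. 1996) and in the minimum latency problem (Goemans and Kleinberg 1998). Our first schedule uses the same log-uniform distribution as a set of averaging weights. The recurrences behind $4$ and $3+2\sqrt2$ are also standard in that literature. Doubling does not tell us which constant belongs to a given network problem, because a schedule may combine parts of different solutions. The Euclidean upper bound needs a different method.

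The table lists the results.

| Problem | Increment | Optimal delay |
|---|---|---|
| Minimum cost flow, maximum flow (fractional) | $\ell_1$ norm | $\gamma=3.5911\ldots$ |
| Minimum cost flow, maximum flow (fractional) | $\ell_2$ norm | $2$ |
| Spanning tree | new arcs | $1$ (known) |
| Shortest path | arc inclusion or exclusion | $\infty$ |
| Assignment | new arcs | $3+2\sqrt2$ |
| Minimum cut, initial source side $\{s\}$ | nodes moved | $4$ |
| Minimum cut, any initial cut | nodes moved | in $[5,\,3+2\sqrt2]$ |

In §2, we construct the two flow schedules and prove that their delays are optimal, even for maximum flow with unit capacities. In §3, we treat the four discrete problems. The upper bounds for assignments and cuts are existence results, and those schedules may pass through solutions worse than earlier ones.

## 2. Averaging-Based Schedules for Network Flows

Throughout this section, $X\subset\mathbf R^m$ is compact and convex, $c(x)=cx$ is linear, and $f(x,x')=\|x-x'\|$ for some norm. This covers minimum cost flow with finite capacities. It also covers maximum flow, with $cx$ equal to minus the flow value. The flow model of Şeref et al. (2009) is the case of the $\ell_1$ norm.

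Let $y^t$ solve the incremental problem with budget $tk$:
$$\min\{cx:\ x\in X,\ \|x-x^0\|\le tk\}. \tag{1}$$
A schedule cannot leave this ball in $t$ periods, and it can reach $y^t$ along a line segment. Hence $v_t=cy^t$. The sequence $y^0,y^1,\ldots$ need not itself be a schedule, since consecutive terms may be far apart. We obtain schedules by averaging its terms.

### 2.1. An Explicit Schedule for Every Norm

Let $y(u)$, for real $u\ge0$, be the piecewise linear interpolation of the points $y^t$. Define $x(0)=x^0$ and
$$x(\theta)=\frac1{\ln\gamma}\int_{\theta/\gamma}^{\theta}y(u)\,\frac{du}{u}\qquad(\theta>0). \tag{2}$$
For integer $t$, the point $x(t)$ is a convex combination of $y^0,\ldots,y^t$, with weights that do not depend on the instance. Each period thus requires one new solution of (1). For flows under the $\ell_1$ norm, Şeref et al. show how to find it in polynomial time.

**Theorem 2.1.** *For every norm, the points $x^t=x(t)$ form a schedule with nonincreasing costs, and $cx^\tau\le v_t$ whenever $\tau\ge\gamma t$. Moreover, for every $t$,*
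$$cx^0-cx^t\ \ge\ \frac{\gamma-1}{\gamma+1}\,(cx^0-v_t),\qquad\text{where }\frac{\gamma-1}{\gamma+1}>0.564.$$

*Proof.* The weights in (2) integrate to 1, so $x(\theta)\in X$. For $0\le\theta<\theta'$,
$$x(\theta')-x(\theta)=\frac1{\ln\gamma}\left(\int_\theta^{\theta'}\frac{y(u)-x^0}{u}\,du-\int_{\theta/\gamma}^{\theta'/\gamma}\frac{y(u)-x^0}{u}\,du\right).$$
The integrand has norm at most $k$, and $\ln\gamma=1+1/\gamma$. Therefore
$$\|x(\theta')-x(\theta)\|\le k(\theta'-\theta), \tag{3}$$
so the points $x^t$ form a schedule.

The function $cy(u)$ is nonincreasing. Substituting $u=\theta w$ in (2) shows that $cx(\theta)$ is nonincreasing and is at most $cy(\theta/\gamma)$. The latter is at most $v_t$ when $\theta\ge\gamma t$.

Finally, $(y^{t-1}+y^{t+1})/2$ is feasible in (1), so $G(u)=cx^0-cy(u)$ is concave. Since $G(0)=0$, we have $G(u)\ge uG(t)/t$ for $u\le t$. By (2),
$$cx^0-cx^t\ge\frac{1-1/\gamma}{\ln\gamma}\,G(t)=\frac{\gamma-1}{\gamma+1}\,G(t).\qquad\square$$

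Integrality costs little when the budget is large.

**Corollary 2.2.** *Suppose that a flow problem has $m$ arcs, integer capacities and supplies, an integer initial flow, and an $\ell_1$ budget $k>2m$. Then there is a schedule of integer flows with delay $\gamma/(1-2m/k)$.*

*Proof.* In period $\tau$, take $x((1-2m/k)\tau)$. By the integrality of flow polytopes, we can round each arc flow up or down to obtain an integer flow of no greater cost. Rounding moves the point by at most $m$. By (3), consecutive rounded flows differ by at most $(k-2m)+2m=k$. Their cost is at most $v_t$ once $(1-2m/k)\tau\ge\gamma t$. $\square$

### 2.2. A Faster Schedule for Euclidean Increments

In the Euclidean norm we let the averaging weights depend on the instance. The minimax theorem reduces the task of making every step short to that of making one weighted sum of squared steps small.

**Lemma 2.3.** *Let $K_1\supseteq\cdots\supseteq K_T$ be compact convex sets in a Euclidean space. Suppose that each $K_t$ contains a point $y^t$ with $\|y^t\|\le t$. Then there are points $z^t\in K_t$ such that $\|z^t-z^{t-1}\|\le2$ for $t=1,\ldots,T$, where $z^0=0$.*

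*Proof.* For $z\in K_1\times\cdots\times K_T$ and a probability vector $\phi\in\mathbf R^T$, let
$$F(z,\phi)=\sum_{t=1}^T\phi_t\|z^t-z^{t-1}\|^2.$$
This function is continuous, convex in $z$, and linear in $\phi$, and both domains are compact and convex. By the minimax theorem (Sion 1958),
$$\min_z\max_t\|z^t-z^{t-1}\|^2=\max_\phi\min_zF(z,\phi).$$
By continuity, it suffices to show that $\min_zF(z,\phi)\le4$ when all $\phi_t$ are positive.

Put $\theta_t=\sum_{i\le t}1/\phi_i$. Set $z^T=y^T$ and, for $t=T-1,\ldots,1$,
$$z^t=a_tz^{t+1}+(1-a_t)y^t,\qquad a_t=\theta_t/\theta_{t+1}.$$
The sets are nested and convex, so $z^t\in K_t$. Expanding the squares gives
$$a_t\|z^{t+1}\|^2+(1-a_t)\|y^t\|^2-\|z^t\|^2=a_t(1-a_t)\|z^{t+1}-y^t\|^2=\frac{a_t}{1-a_t}\|z^{t+1}-z^t\|^2.$$
Since $a_t/(1-a_t)=\theta_t\phi_{t+1}$, division by $\theta_t$ yields
$$\phi_{t+1}\|z^{t+1}-z^t\|^2=\frac{\|z^{t+1}\|^2}{\theta_{t+1}}-\frac{\|z^t\|^2}{\theta_t}+\left(\frac1{\theta_t}-\frac1{\theta_{t+1}}\right)\|y^t\|^2.$$
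We sum these equations and add $\phi_1\|z^1\|^2=\|z^1\|^2/\theta_1$. The result is
$$F(z,\phi)=\frac{\|y^T\|^2}{\theta_T}+\sum_{t=1}^{T-1}\left(\frac1{\theta_t}-\frac1{\theta_{t+1}}\right)\|y^t\|^2\le\sum_{t=1}^T\frac{2t-1}{\theta_t}. \tag{4}$$
Because $\theta_t=\theta_{t-1}+1/\phi_t$, the Cauchy–Schwarz inequality gives
$$\frac{(t+1)^2}{\theta_t}\le\frac{(t-1)^2}{\theta_{t-1}}+4\phi_t,$$
where the first term on the right is read as 0 for $t=1$. Subtracting $t^2/\theta_t$ from both sides and summing, we obtain
$$\sum_{t=1}^T\frac{2t+1}{\theta_t}\le4\sum_{t=1}^T\phi_t=4. \tag{5}$$
Together, (4) and (5) prove the lemma. $\square$

The equality in (4) is a discrete analogue of the fact that the Hardy averaging operator minus the identity is an isometry of $L^2(0,\infty)$ (Brown et al. 1965). Inequality (5) is a form of the harmonic mean inequality of Knopp (1928).

**Theorem 2.4.** *For the Euclidean norm, there is a schedule with $cx^\tau\le v_t$ whenever $\tau\ge2t$.*

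*Proof.* Translate and scale so that $x^0=0$ and $k=1$. Choose $T$ such that $y^T$ is optimal over $X$, and apply Lemma 2.3 to $K_t=\{x\in X:cx\le v_t\}$. Let $x^{2t}=z^t$ and $x^{2t+1}=(z^t+z^{t+1})/2$ for $t<T$, and stay at $z^T$ from period $2T$ on. Each step has length at most 1. For $1\le t\le T$, all points from period $2t$ on lie in $K_t$, and $v_t=v_T$ for $t>T$. $\square$

For flows, the conditions on $z^1,\ldots,z^T$ form a second-order cone feasibility problem in $mT$ variables.

### 2.3. Lower Bounds

We now show that $\gamma$ and $2$ cannot be improved. We first construct a network in which every small gain in flow value forces almost all of the flow onto longer routes.

**2.3.1. From Trees to Maximum Flows.** Fix $p\in\{1,2\}$ and an integer $H\ge3$. Let $R$ be a tree directed away from its root, with marked nodes $r_2,\ldots,r_H$, where $r_h$ has depth $h^p$. Let $\chi_h$ be the arc incidence vector of the path from the root to $r_h$.

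**Lemma 2.5.** *Suppose that, under the $\ell_p$ norm, every maximum flow instance with an acyclic network, unit capacities, and $x^0=0$ has a schedule with delay $\beta$. Then there are vectors $\xi_1=0$ and $\xi_h\in\operatorname{conv}\{\chi_h,\ldots,\chi_H\}$, for $2\le h\le H$, such that*
$$\Lambda:=\sum_{h=2}^H\frac{\|\xi_h-\xi_{h-1}\|_p}{h-1}\le\beta\ln H+6\beta+1. \tag{6}$$
*The same conclusion holds if every minimum cost flow instance with unit capacities and costs in $\{0,-1\}$ has a schedule with delay $\beta$.*

*Proof.* Take an integer $B\ge2$, and let $N=B^H$ and $d_h=B^{H-h}$. Construct a network with unit capacities as follows.

1. Take $N$ copies of $R$, and add an arc from the source to each root.
2. Add nodes $w_1,\ldots,w_N$, each with an arc to the sink.
3. Add an arc from $r_h$ in copy $i$ to $w_{i+d_h}$ whenever $i+d_h\le N$. Call it an arc of *type* $h$.
4. Let $x^0=0$ and $k=N^{1/p}$.

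For the minimum cost version, give these arcs cost 0, and add $N$ parallel arcs of capacity 1 and cost $-1$ from the sink to the source. All supplies are zero.

Using every arc of type $h$ gives a flow of value $N-d_h$. In either version, its norm is at most $(N(h^p+4))^{1/p}\le(h+4)k$. Consider a schedule with delay $\beta$, and let $\tau_h$ be the first period in which its value is at least $N-d_h$. Then
$$\tau_2\le\cdots\le\tau_H,\qquad\tau_h\le\beta(h+4)+1. \tag{7}$$

For a flow $x$, let $N\pi_g(x)$ be the total flow on arcs of type $g$. The average of $x$ over the copies of $R$ is $\xi(x)=\sum_g\pi_g(x)\chi_g$. By Jensen's inequality,
$$\|\xi(x)-\xi(x')\|_p\le N^{-1/p}\|x-x'\|_p.$$
Thus $\xi$ moves by at most 1 in each period.

Let $x$ have value $V$. Write $\mathrm{in}_i$ for the flow into copy $i$ and $\mathrm{out}_i$ for the flow out of $w_i$. An arc of type $g$ raises the index by $d_g$, so
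$$N\sum_gd_g\pi_g(x)=\sum_ii\,(\mathrm{out}_i-\mathrm{in}_i)\le\sum_ii\,(1-\mathrm{in}_i)\le N(N-V).$$
For $x=x^{\tau_h}$ we have $N-V\le d_h$. Also, $d_g\ge Bd_h$ for $g<h$. Therefore
$$\sum_{g<h}\pi_g(x^{\tau_h})\le\frac1B,\qquad1-\frac1B\le\sum_g\pi_g(x^{\tau_h})\le1.$$

Now let $B\to\infty$ along a subsequence on which all the numbers $\pi_g(x^{\tau_h})$ converge. The limit $\xi_h$ of $\xi(x^{\tau_h})$ lies in $\operatorname{conv}\{\chi_h,\ldots,\chi_H\}$. By (7),
$$L_h:=\sum_{g=2}^h\|\xi_g-\xi_{g-1}\|_p\le\beta(h-1)+5\beta+1.$$
Summation by parts gives $\Lambda=\sum_{h=2}^H\omega_hL_h$, where $\omega_h=1/(h-1)-1/h$ for $h<H$ and $\omega_H=1/(H-1)$. These weights are positive and sum to 1, and $\sum_h\omega_h(h-1)\le1+\ln H$. This proves (6). $\square$

**2.3.2. The Optimal Delays.** It remains to choose a tree for each norm.

**Theorem 2.6.** *For maximum flow and minimum cost flow, with fractional flows allowed, the optimal delay is $\gamma$ under the $\ell_1$ norm and $2$ under the $\ell_2$ norm. For maximum flow, both lower bounds hold on acyclic networks with unit capacities and zero initial flow.*

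*Proof.* The upper bounds are Theorems 2.1 and 2.4. For the lower bounds, we show that any vectors $\xi_h$ as in Lemma 2.5 satisfy $\Lambda\ge\gamma\ln H-1$ when $p=1$ and $\Lambda\ge2\ln H-1$ when $p=2$. Letting $H\to\infty$ in (6) then completes the proof.

*Case 1: $p=1$.* Let $R$ consist of paths with $2,3,\ldots,H$ arcs that share only the root, and mark their ends. For $h\ge2$, write $\xi_h=\sum_g\pi^h_g\chi_g$, where $\pi^h$ is a probability vector supported on $g\ge h$. Let $\mu_h=\sum_g\pi^h_g\ln g$.

The function $\gamma\ln\lambda-1-\lambda$ has its maximum, 0, at $\lambda=\gamma$. Hence
$$|\gamma\ln\lambda-1|\le\lambda\qquad\text{for all }\lambda\ge1.$$
For $h\ge3$, both $\pi^h$ and $\pi^{h-1}$ are supported on $g\ge h-1$. Consequently,
$$\frac{\|\xi_h-\xi_{h-1}\|_1}{h-1}=\sum_{g\ge h-1}\frac{g}{h-1}\,|\pi^h_g-\pi^{h-1}_g|\ge\sum_{g\ge h-1}\Big(\gamma\ln\frac g{h-1}-1\Big)(\pi^h_g-\pi^{h-1}_g).$$
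Both vectors have total mass 1, so the last sum equals $\gamma(\mu_h-\mu_{h-1})$. Similarly, $\|\xi_2\|_1\ge\gamma\mu_2-1$. Adding these inequalities gives $\Lambda\ge\gamma\mu_H-1=\gamma\ln H-1$.

*Case 2: $p=2$.* Let $R$ be a single path with arcs $1,\ldots,H^2$, and let $r_h$ be the head of arc $h^2$. For $h\ge2$, the vector $\xi_h$ equals 1 on every arc $a\le h^2$.

For $2\le h\le H+1$, let $e_h$ have entry $1/a$ on each arc $a>(h-1)^2$ and entry 0 elsewhere. Then $\|e_h\|_2\le1/(h-1)$ and $e_{H+1}=0$. By the Cauchy–Schwarz inequality and summation by parts,
$$\Lambda\ge\sum_{h=2}^H\langle e_h,\xi_h-\xi_{h-1}\rangle=\sum_{h=2}^H\langle e_h-e_{h+1},\xi_h\rangle=\sum_{a=2}^{H^2}\frac1a\ge2\ln H-1.\qquad\square$$

## 3. Schedules for Other Network Problems

In the remaining four problems, solutions cannot be averaged. We use the increment functions of Şeref et al. (2009) throughout.

### 3.1. Minimum Spanning Tree and Shortest Path Problems

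For spanning trees, the increment is the number of new arcs. Gabow and Tarjan (1984) show that one exchange turns a cheapest tree with exactly $i$ arcs outside the initial tree into a cheapest tree with exactly $i+1$, whenever the latter exists. They also show that these costs are convex in $i$. Making $k$ such exchanges per period, until they no longer help, gives delay 1.

For shortest paths, a move from $P$ to $P'$ has increment $|P'\setminus P|$ under *arc inclusion* and $|P\setminus P'|$ under *arc exclusion*. In both versions a move can be irreversible.

**Theorem 3.1.** *The optimal delay of the shortest path problem is infinite under both arc inclusion and arc exclusion.*

*Proof.* Fix $H\ge2$. For arc inclusion, let $k=1$. The initial path has $H$ arcs of length 2, and each has a parallel arc of length 0. Add a direct arc of length 1 from the source to the sink, and call this one-arc path the *trap*.

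For arc exclusion, let $k=2$. Take a path $w_0,\ldots,w_H$ of arcs of length 0, with source $w_0$. Join each $w_i$ to the sink by an arc, of length 0 if $i=0$ and length 2 otherwise. The initial path uses the arc from $w_H$ to the sink. A move can lower the index of the exit node by at most 1. Add a three-arc route of total length 1 from $w_H$ to the sink, and call the path that uses it the trap.

In both instances, the trap can be entered in one period and can never be left. Also, $v_1=1$ and $v_H=0$. A schedule with finite delay must therefore avoid the trap until it has reached length 0. It then needs at least $H$ periods to reach length at most $v_1$. $\square$

### 3.2. Minimum Assignment Problem

For assignments, the increment is the number of new arcs, which is symmetric in the two solutions. Symmetry permits the usual doubling argument.

**Lemma 3.2.** *If $X$ is finite and $f$ is symmetric with $f(x,x)=0$, then there is a schedule with delay $3+2\sqrt2$.*

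*Proof.* Let $\lambda=1+\sqrt2$. For $i=0,1,\ldots$, spend $\lfloor\lambda^i\rfloor$ periods moving from $x^0$ to a solution of cost $v_{\lfloor\lambda^i\rfloor}$, and then retrace these moves. Given $t$, take the least $i$ with $\lambda^i\ge t$. The value $v_t$ is matched by period
$$2\sum_{j<i}\lambda^j+\lambda^i<\frac{\lambda+1}{\lambda-1}\,\lambda^i=\lambda^{i+1}<\lambda^2t=(3+2\sqrt2)\,t.\qquad\square$$

The lower bounds here and in §3.3 use instances with *options* $1,\ldots,H$. In each instance, for $1\le j\le H$, every solution of cost at most $v_j$ improves on $x^0$ and completes some option of index at least $j$.

Given a schedule with delay $\beta$, put $b_0=0$. While $b_i<H$, let $\tau_{i+1}$ be the first period whose solution improves on $x^0$ and completes an option of index greater than $b_i$. Let $b_{i+1}$ be the largest index completed by that solution. As in online bidding, we call the $b_i$ *bids*. Both sequences are increasing, the last bid is $H$, and
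$$\tau_{i+1}\le\beta(b_i+1)+1. \tag{8}$$
Write $\sigma_i=b_1+\cdots+b_i$.

**Lemma 3.3.** *Let $\kappa\in\{0,1\}$. Suppose that, for arbitrarily large $H$, there are bids satisfying (8) and $\tau_{i+1}\ge\sigma_{i+1}+\kappa\sigma_i$ for all $i$. Then $\beta\ge4$ if $\kappa=0$, and $\beta\ge3+2\sqrt2$ if $\kappa=1$.*

*Proof.* Since $b_{i+1}\le\beta(b_i+1)+1$, the number of bids tends to infinity with $H$. Fix $\beta'>\beta$. As $b_i\ge i$, there is an index $i_0\ge2$, independent of $H$, such that $\sigma_{i+1}+\kappa\sigma_i\le\beta'b_i$ for $i\ge i_0$. For these $i$, the ratios $q_i=\sigma_i/\sigma_{i-1}$ satisfy
$$q_{i+1}\le\beta'(1-1/q_i)-\kappa\le q_i-\big(2\sqrt{\beta'}+\kappa-\beta'\big).$$
We have $q_{i_0+1}\le\beta'$, and every $q_i$ exceeds 1. Hence $2\sqrt{\beta'}+\kappa-\beta'\le0$. Letting $\beta'\downarrow\beta$ gives the two bounds. $\square$

**Theorem 3.4.** *The optimal delay of the minimum assignment problem is $3+2\sqrt2$.*

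*Proof.* Lemma 3.2 gives the upper bound. For the lower bound, take directed paths, called *legs*, with $1,2,\ldots,H$ arcs, all starting at a common node $o$ and otherwise disjoint. Add an arc from every other node back to $o$, and add a loop at every node. The arc from the end of leg $j$ to $o$ costs $-j$, and all other arcs cost 0.

Splitting each node into a tail copy and a head copy gives a bipartite graph whose assignments are the cycle covers of this digraph. Start with the cover by loops, and let $k=2$.

Every cycle other than a loop passes through $o$. We may therefore identify an assignment with the last node that its nontrivial cycle visits before returning to $o$, and the initial assignment with $o$ itself. Assignments at depths $i<i'$ on one leg differ in $i'-i+1$ arcs. Assignments at positive depths $i,i'$ on different legs differ in $i+i'+1\ge3$ arcs. Thus a schedule is a walk on the tree formed by the legs.

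Say that the assignment at the end of leg $j$ completes option $j$. Then $v_j=-j$ for $j\le H$, and the walk must return to $o$ between bids. Hence $\tau_{i+1}\ge2\sigma_i+b_{i+1}=\sigma_{i+1}+\sigma_i$, and Lemma 3.3 applies with $\kappa=1$. $\square$

### 3.3. Minimum Cut Problem

We represent a cut in a directed network by its source side $S$ and write $c(S)$ for its capacity. The increment is the number of nodes that change sides, and $k$ is a positive integer. Here the optimal delay depends on the initial cut $S^0$.

**Theorem 3.5.** *The optimal delay of the minimum cut problem, restricted to instances with $S^0=\{s\}$, is $4$.*

*Proof.* For $i\ge0$, let $Y_i$ be a minimum capacity cut among those with $|S\setminus\{s\}|\le2^ik$. For every cut $W$, the cut $W\cap Y_i$ also satisfies this restriction. By submodularity,
$$c(W\cup Y_i)\le c(W)+c(Y_i)-c(W\cap Y_i)\le c(W).$$
Applying this repeatedly shows that $Z_i=Y_0\cup\cdots\cup Y_i$ has capacity at most $c(Y_i)=v_{2^i}$. A schedule that only adds nodes can visit $Z_0,Z_1,\ldots$ in turn, reaching $Z_i$ by period $2^{i+1}-1$. For the least $i$ with $2^i\ge t$, this is less than $4t$.

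For the lower bound, let $k=1$ and $M=2^{H+1}$. For $j=1,\ldots,H$, create a group of $j$ nodes with a representative $a_j$. If $j>1$, join the group by a directed cycle of arcs of capacity $M$. Add an arc $(s,a_j)$ of capacity $2^j$. The sink is a separate node.

Say that a cut completes option $j$ if all of group $j$ has changed sides. A cut that improves on $S^0$ splits no group, and it saves $2^j$ for each completed option $j$. A saving of $2^j$ is attainable in $j$ periods, and it requires an option of index at least $j$. The groups are disjoint, so $\tau_{i+1}\ge\sigma_{i+1}$. Lemma 3.3 applies with $\kappa=0$. $\square$

When groups start on both sides of the cut, a schedule can be forced to undo earlier moves.

**Theorem 3.6.** *With an arbitrary initial cut, the optimal delay of the minimum cut problem is at least $5$ and at most $3+2\sqrt2$.*

*Proof.* The upper bound follows from Lemma 3.2. For the lower bound, we modify the preceding instance. Let *block* $r$ consist of the groups $j$ with $4^r\le j<4^{r+1}$.

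1. A group $j$ in an even block starts on the sink side and has the arc $(s,a_j)$, as before.
2. A group $j$ in an odd block starts on the source side. In place of $(s,a_j)$, it has an arc of capacity $2^j$ from $a_j$ to the sink.
3. For every $i$ in an even block and $j$ in an odd block, there is an arc $(a_i,a_j)$ of capacity $M$.

An improving cut again splits no group and saves $2^j$ for each completed option $j$. In addition, all its completed options lie in blocks of the same parity.

Suppose that, for every $H$, some schedule has delay $\beta<5$. By (8), $\tau_{i+1}<5b_i$ for all sufficiently large bids. Since $\tau_{i+1}\ge b_i+b_{i+1}$, such bids satisfy $b_{i+1}<4b_i$. Hence there is an $r_0$, independent of $H$, such that every block from $r_0$ to the last contains a bid and these estimates apply there.

For $r\ge r_0$, let $\alpha_r$ be the first bid in block $r$, let $D_r$ be the sum of its bids, and let $U_r=2\sum_{r_0\le r'<r}D_{r'}$. The groups moved for the bids of one block must all be back on their initial sides when the first bid of the next block is made.

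Fix a block $r\ge r_0$ other than the last. Drop the subscript $r$, let $b$ be the last bid of the block, and write $\alpha'=\alpha_{r+1}$. Counting node moves up to the bid $\alpha'$ gives
$$U+2D+\alpha'\le5b. \tag{9}$$
If the block has a second bid $b^*$, counting moves up to that bid gives
$$U+\alpha+b^*\le5\alpha. \tag{10}$$
We claim that
$$2U+\alpha'\le4\alpha+\tfrac65D. \tag{11}$$

*Case 1: the block has one bid.* By (9), $U+\alpha'\le3\alpha$. Since $\alpha'>\alpha$, also $U\le2\alpha$. Thus $2U+\alpha'\le5\alpha=4\alpha+D$.

*Case 2: the block has two bids.* Inequalities (9) and (10) read $U+\alpha'\le3b-2\alpha$ and $U+b\le4\alpha$. Adding $9/5$ times the second to the first gives $\frac{14}5U+\alpha'\le4\alpha+\frac65(\alpha+b)$.

*Case 3: the block has at least three bids.* Now $D\ge b+2\alpha$, so (9) gives $U+\alpha'\le3b-4\alpha$. By (10), $U\le3\alpha$. Since $b$ and $\alpha$ lie in one block, $b<4\alpha$. Therefore
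$$2U+\alpha'\le3b-\alpha\le\tfrac65b+\tfrac{31}5\alpha\le4\alpha+\tfrac65D.$$

This proves (11). Define $\Phi_r=\frac35U_r-\alpha_r$. Since $U_{r+1}=U_r+2D_r$, inequality (11) says that
$$\Phi_{r+1}\ge4\Phi_r+U_r/5.$$
For $r>r_0$ we have $U_r\ge2\cdot4^{r-1}$, so $\Phi_r/4^r$ increases by at least $1/40$ from each such block to the next. However, $\alpha_r<4^{r+1}$, and (9) for the preceding block gives $U_r\le5\cdot4^r$. Thus $-4\le\Phi_r/4^r\le3$. The number of blocks is therefore bounded independently of $H$, a contradiction. $\square$

## 4. Conclusion

For fractional network flows, one schedule serves all planning horizons with a delay that does not depend on the size of the network or on its data. The best such delay is $\gamma$ for $\ell_1$ increments, and no norm requires more. For Euclidean increments it is $2$. The discrete problems range from spanning trees, where not knowing the horizon costs nothing, to shortest paths, where the delay is unbounded.

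We have not determined the optimal delay for an arbitrary initial cut, which remains between $5$ and $3+2\sqrt2$. We also do not know the largest fraction of the best $t$-period improvement that a flow schedule can guarantee in period $t$ for all $t$ at once. Theorem 2.1 shows that this fraction exceeds $0.564$.
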